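# A SHORT PROOF OF THE CHARACTERIZATION OF ALL SOLUTIONS FOR UNDERSAMPLED UNCORRELATED LINEAR DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Goh, and Hung parameterized all solutions of the trace maximization problem that defines uncorrelated linear discriminant analysis (ULDA), with the reduced dimension free to vary. We prove their theorem, in its original form and with no rank assumption on the data, by one substitution and one use of the Pythagorean theorem. The proof needs no simultaneous diagonalization, no eigenvalues or singular values, and no previously known value of the maximum. We also give short proofs of their results on the between-class to within-class distance ratio, on maximum likelihood classification, and on the solutions of minimum Frobenius or nuclear norm. The statements involving the ratio assume that the class centroids are not all equal.

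**Key words.** data dimensionality reduction, uncorrelated linear discriminant analysis, orthogonal projection, QR factorization

**AMS subject classifications.** 15A09, 15A23, 62H30, 68T10

## 1. Introduction.

Linear discriminant analysis (LDA) maps labeled data linearly into a space of low dimension in which the classes stay well separated [12]. Its classical form inverts the total scatter matrix, which is impossible when there are fewer samples than features. Uncorrelated LDA (ULDA), introduced in [10] and extended to such undersampled problems in [9], maximizes the between-class scatter over the transformations whose output features have identity total scatter.

This problem has many solutions. Chu, Goh, and Hung [5, Theorem 4] parameterized all of them by means of four QR factorizations. They then used the parameterization to explain why the solutions of minimum norm should be preferred. Their proof builds a congruence that reduces the three scatter matrices to block diagonal form, and it relies on two auxiliary results about traces.

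This paper shows that none of that is needed. It contains the following:

(i) A short, self-contained proof of the parameterization (Theorem 2). After one substitution, the objective is the squared length of the projection of a fixed matrix onto a variable subspace. It is therefore largest exactly when the subspace contains the columns of that matrix.

(ii) Short proofs of the three accompanying theorems of [5] (Theorems 3, 4, and 5). In Theorems 3 and 5 the class centroids must not all coincide, so that the distance ratio is defined.

The theorems are due to Chu, Goh, and Hung. Our contribution lies in the proofs.

## 2. Uncorrelated LDA.

Let $A=[\,a_1\ \cdots\ a_n\,]\in\mathbf R^{m\times n}$, $m\ge n$, be a data matrix whose columns form $k$ consecutive nonempty classes. Class $i$ has $n_i$ members and centroid $c^{(i)}$, and $c$ is the centroid of all the data. The total, between-class, and within-class scatter matrices are

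$$
S_t=\sum_{j=1}^n(a_j-c)(a_j-c)^T,\qquad S_b=\sum_{i=1}^k n_i(c^{(i)}-c)(c^{(i)}-c)^T,
$$

$$
S_w=\sum_{i=1}^k\ \sum_{j\in\text{class }i}(a_j-c^{(i)})(a_j-c^{(i)})^T=S_t-S_b .
$$

The ULDA problem is

$$
\text{maximize }\ \mathrm{Trace}(G^TS_bG)\quad\text{subject to}\quad G\in\mathbf R^{m\times l},\quad G^TS_tG=I_l. \tag{1}
$$

As in [5], the number $l$ of columns is part of the unknown. We call a matrix *column orthogonal* if its columns are orthonormal, and we allow matrices with no columns. The Moore–Penrose inverse of $X$ is written $X^{(+)}$.

Ye [9] studied the unconstrained criterion $\mathrm{Trace}((G^TS_tG)^{(+)}G^TS_bG)$ by simultaneous diagonalization. He showed that its maximum is $\mathrm{Trace}(S_t^{(+)}S_b)$ and gave a family of maximizers. Loog [7] observed that this family is incomplete and completed it; see also [6]. Least squares descriptions of LDA solutions appear in [3], [8], and an explicit maximizer requiring no eigenvectors appears in [1].

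The closest earlier work is [5], whose proof for problem (1) proceeds as follows. It completes three column orthogonal factors to square matrices, forms an $m\times m$ congruence from them, and imports Ye's value of the maximum. It then cuts the transformed $G$ into four block rows, applies a lemma on equality of traces, and reassembles the blocks. A characterization of all solutions is also the basis of the sparse ULDA of Zhang and Chu [4]. We have not examined a proof of that version.

The other standard route to problems like (1) is to whiten $S_t$ and apply Ky Fan's trace principle [13]; see [2] for a recent account. That route needs the spectral theorem, Fan's inequality, its equality case in the presence of a repeated zero eigenvalue, and a comparison between different values of $l$. We keep only the whitening, which is classical [12]. Since $l$ is free, an optimal subspace captures the whole trace, so no eigenvalues have to be ordered. The Pythagorean identity that we use instead is the one behind Pearson's principal components [14]. It takes over the work of both Lemma 2 and Lemma 3 of [5].

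## 3. New proofs.

We first recall the factors in terms of which the theorem is stated.

Let $\Omega\in\mathbf R^{n\times n}$ be any orthogonal matrix whose first column is $[\,1\ \cdots\ 1\,]^T/\sqrt n$ and whose first $k$ columns span the indicator vectors of the classes. The matrix $\mathrm{diag}(W_1,\dots,W_k)\,P\,\mathrm{diag}(W,I)$ of [5] is one such choice. Indeed, the first columns of the Householder blocks $W_i$ give the normalized indicators, the permutation $P$ moves these to the front, and the first column of $W$ combines them with weights $\sqrt{n_i/n}$.

Partition $R\Omega$ below into blocks of $1$, $k-1$, and $n-k$ columns, and take the economic QR factorizations

$$
\begin{gathered}
A=U_1R,\qquad R\,\Omega=[\,R_1\ \ R_2\ \ R_3\,],\qquad [\,R_2\ \ R_3\,]=Q_1\mathcal R,\\
\mathcal R^T=P_1^T\Delta^T,\qquad P_1=[\,P_{11}\ \ P_{12}\,],\qquad P_{11}=V_1\Pi_{11}.
\end{gathered} \tag{2}
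$$

Here $U_1$, $Q_1$, $P_1^T$, and $V_1$ are column orthogonal, and $P_{11}$ has $k-1$ columns. Column pivoting is used, and absorbed into the right-hand factors, so that $\mathcal R$ has full row rank $\gamma$ and $\Pi_{11}$ has full row rank $q$. Hence $\Delta\in\mathbf R^{\gamma\times\gamma}$ is nonsingular and $\mathrm{range}(P_{11})=\mathrm{range}(V_1)$. Put

$$
U=U_1Q_1,\qquad F=U\Delta .
$$

The first lemma, which corresponds to [5, Lemma 1], says what these factors mean.

**Lemma 1.** *We have $S_t=FF^T$ and $S_b=FP_{11}P_{11}^TF^T$. In particular, $\gamma=\mathrm{rank}(S_t)$ and $q=\mathrm{rank}(S_b)$.*

*Proof.* Partition $\Omega=[\,\Omega_1\ \Omega_2\ \Omega_3\,]$ like $R\Omega$. By (2), $A[\,\Omega_2\ \Omega_3\,]=FP_1$ and $A\Omega_2=FP_{11}$. Multiplying $A$ on the right by the projector $\Omega_1\Omega_1^T$ replaces each column by $c$. Multiplying by $\Omega_1\Omega_1^T+\Omega_2\Omega_2^T$ replaces each column by its class centroid. Thus the vectors $a_j-c$ are the columns of

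$$
A(I-\Omega_1\Omega_1^T)=FP_1[\,\Omega_2\ \Omega_3\,]^T,
$$

and the vectors $c^{(i)}-c$, each repeated $n_i$ times, are the columns of $A\Omega_2\Omega_2^T=FP_{11}\Omega_2^T$. Multiply each of these two matrices by its transpose. ∎

**Theorem 2** ([5, Theorem 4]). *A matrix $G\in\mathbf R^{m\times l}$ solves (1) if and only if $q\le l\le\gamma$ and*

$$
G=\big(U_1Q_1\Delta^{-T}[\,V_1\ \ \mathcal N_1\,]+\mathcal N_2\big)\mathcal Z, \tag{3}
$$

*where $\mathcal Z\in\mathbf R^{l\times l}$ is orthogonal, $\mathcal N_1\in\mathbf R^{\gamma\times(l-q)}$ is column orthogonal with $\mathcal N_1^TV_1=0$, and $\mathcal N_2\in\mathbf R^{m\times l}$ satisfies $\mathcal N_2^TU_1Q_1=0$.*

*Proof.* Put $Y=F^TG$. Every $Y\in\mathbf R^{\gamma\times l}$ arises in this way, because $F^TU\Delta^{-T}=I$. By Lemma 1 the constraint reads $Y^TY=I_l$. Under it $YY^T$ is the orthogonal projector onto $\mathrm{range}(Y)$, and the Pythagorean theorem gives

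$$
\mathrm{Trace}(G^TS_bG)=\|Y^TP_{11}\|_F^2=\|P_{11}\|_F^2-\|P_{11}-YY^TP_{11}\|_F^2 . \tag{4}
$$

The last term vanishes exactly when $\mathrm{range}(Y)$ contains $\mathrm{range}(P_{11})=\mathrm{range}(V_1)$, as it does for $Y=V_1$. So $G$ is a solution if and only if the columns of $Y$ are an orthonormal basis of a subspace of $\mathbf R^\gamma$ containing $\mathrm{range}(V_1)$.

These subspaces are the ranges of the column orthogonal matrices $[\,V_1\ \mathcal N_1\,]$, with $q\le l\le\gamma$, and their orthonormal bases are the matrices $[\,V_1\ \mathcal N_1\,]\mathcal Z$ with $\mathcal Z$ orthogonal. Finally, $F^TG=[\,V_1\ \mathcal N_1\,]\mathcal Z$ holds if and only if $\mathcal N_2:=G\mathcal Z^T-U\Delta^{-T}[\,V_1\ \mathcal N_1\,]$ satisfies $F^T\mathcal N_2=0$, that is, $U^T\mathcal N_2=0$. This is (3). ∎

This completes the proof of the main theorem. The two remarks below are not needed for what follows.

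*Remark 1.* Multiplying the inclusion $\mathrm{range}(P_{11})\subseteq\mathrm{range}(Y)$ by the injective matrix $F$ removes all factorizations from the answer. A matrix $G$ with $G^TS_tG=I$ solves (1) if and only if

$$
\mathrm{range}(S_b)\subseteq\mathrm{range}(S_tG).
$$

*Remark 2.* For arbitrary $G$, the unconstrained criterion of [9] equals $\|YY^{(+)}P_{11}\|_F^2$. Hence (4), with the projector $YY^{(+)}$ in place of $YY^T$, also proves the bound that [5] takes from [9].

We now turn to the choice among the solutions. Put $G_*=U\Delta^{-T}V_1$ and split $\mathcal N_2=[\,N\ \ \hat{\mathcal N}_2\,]$ after its $q$th column. Then (3) becomes

$$
G=[\,G_*+N\ \ \ K\,]\,\mathcal Z,\qquad K=U\Delta^{-T}\mathcal N_1+\hat{\mathcal N}_2, \tag{5}
$$

and

$$
F^TG_*=V_1,\qquad F^TN=0,\qquad F^TK=\mathcal N_1,\qquad G_*^TN=0. \tag{6}
$$

Since $S_t^{(+)}=U\Delta^{-T}\Delta^{-1}U^T$, we have $F^TS_t^{(+)}F=I$. The maximum value in (1) is therefore

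$$
\tau:=\|P_{11}\|_F^2=\mathrm{Trace}(S_t^{(+)}S_b).
$$

For a solution $G$, let $\rho(G)=\mathrm{Trace}(G^TS_bG)/\mathrm{Trace}(G^TS_wG)$ be its ratio of between-class to within-class distance. A positive number divided by zero is read as $+\infty$.

**Theorem 3** ([5, Theorem 5]). *Suppose $S_b\ne0$.*

(i) *A solution $G$ of (1) maximizes $\rho$ among all solutions if and only if $l=q$. Equivalently, $G=G_*\mathcal Z+\mathcal N$ with $\mathcal Z$ orthogonal and $\mathcal N^TU_1Q_1=0$.*

(ii) *For such a $G$, the inequality $\mathrm{Trace}(S_b)/\mathrm{Trace}(S_w)\le\rho(G)$ holds if and only if*

$$
q\,\mathrm{Trace}(S_b)\le\mathrm{Trace}(S_t)\,\mathrm{Trace}(S_t^{(+)}S_b),
$$

*that is, $\sqrt q\,\|\Delta V_1\Pi_{11}\|_F\le\|\Delta\|_F\|\Pi_{11}\|_F$.*

*Proof.* The function $\varphi(t)=t/(1-t)$ is strictly increasing from $[0,1]$ onto $[0,+\infty]$. Because $S_w=S_t-S_b$ is positive semidefinite,

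$$
\rho(G)=\varphi(\tau/l),\qquad \frac{\mathrm{Trace}(S_b)}{\mathrm{Trace}(S_w)}=\varphi\!\left(\frac{\mathrm{Trace}(S_b)}{\mathrm{Trace}(S_t)}\right),
$$

with both arguments in $(0,1]$. By Theorem 2 the least possible $l$ is $q$, which gives (i). Comparing the two arguments at $l=q$ gives (ii). By Lemma 1, its three traces equal $\|\Delta V_1\Pi_{11}\|_F^2$, $\|\Delta\|_F^2$, and $\|\Pi_{11}\|_F^2$. ∎

The next result says when assigning a point to the nearest centroid in the reduced space reproduces the maximum likelihood, or Mahalanobis, rule. Here $\arg\min$ denotes the set of minimizing indices.

**Theorem 4** ([5, Theorem 7]). *Let $G$ be a solution of (1), written as in (5). Then*

$$
\arg\min_j\,(h-c^{(j)})^TS_t^{(+)}(h-c^{(j)})=\arg\min_j\|G^T(h-c^{(j)})\|_2^2\quad\text{for all }h\in\mathbf R^m \tag{7}
$$

*if and only if $N=0$, that is, $\mathcal N_2=[\,0\ \ \hat{\mathcal N}_2\,]$ in (3).*

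*Proof.* The vectors $c^{(j)}-c$ span $\mathrm{range}(S_b)=\mathrm{range}(FV_1)$. By (6), both $N^T$ and $K^T$ vanish on this space. Hence

$$
\|G^T(h-c^{(j)})\|_2^2=\|G_*^T(h-c^{(j)})+N^T(h-c)\|_2^2+\|K^T(h-c)\|_2^2, \tag{8}
$$

and the last term does not depend on $j$.

*Sufficiency.* By (8), every solution with $N=0$ selects the same indices as $G_*$. One such solution is $\hat G=U\Delta^{-T}$, obtained from $l=\gamma$, $\mathcal N_2=0$, and $\mathcal Z=[\,V_1\ \mathcal N_1\,]^T$. Since $\hat G\hat G^T=S_t^{(+)}$, its rule is the left-hand side of (7).

*Necessity.* Fix $j$, put $u_j=G_*^T(c^{(1)}-c^{(j)})$, and take $h=c^{(1)}-tNu_j$ with $t>0$. Since $S_t^{(+)}N=0$, the index $1$ is a minimizer on the left of (7), and hence on the right. Comparing the indices $1$ and $j$ in (8) gives

$$
\|tN^TNu_j\|_2^2\le\|u_j-tN^TNu_j\|_2^2,\qquad\text{that is,}\qquad 2t\|Nu_j\|_2^2\le\|u_j\|_2^2 .
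$$

As $t$ is arbitrary, $Nu_j=0$. The differences $c^{(1)}-c^{(j)}$ also span $\mathrm{range}(FV_1)$, because $c$ is a weighted mean of the centroids. Since $G_*^TFV_1=I_q$, the $u_j$ span $\mathbf R^q$. Therefore $N=0$. ∎

**Theorem 5** ([5, Theorem 8]). *Suppose $S_b\neq0$. For a solution $G$ of (1), the following are equivalent:*

(i) *$G$ maximizes $\rho$ among all solutions and satisfies (7).*

(ii) *$G=U_1Q_1\Delta^{-T}V_1\mathcal Z$ for an orthogonal $\mathcal Z\in\mathbf R^{q\times q}$.*

(iii) *$G$ has the least Frobenius norm among all solutions.*

(iv) *$G$ has the least nuclear norm (sum of singular values) among all solutions.*

*Proof.* Statement (ii) says that $G$ has the form (5) with $l=q$ and $N=0$. It is equivalent to (i) by Theorems 3 and 4.

By (5) and (6),

$$
\|G\|_F^2=\|G_*\|_F^2+\|N\|_F^2+\|K\|_F^2 .
$$

Each of the $l-q$ columns of $K$ is nonzero, because $F^TK=\mathcal N_1$. Since $G_*$ is a solution, (ii) and (iii) are equivalent.

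Finally, (5) gives $G_*=UU^T\,G\,\mathcal Z^T\left[\begin{smallmatrix}I_q\\0\end{smallmatrix}\right]$. Multiplication on either side by a matrix of spectral norm at most one increases no singular value [11, section 3.3]. Thus $\sigma_i(G_*)\le\sigma_i(G)$ for all $i$, where the decreasing lists of singular values are padded with zeros. So $G_*$ minimizes the nuclear norm, and each of (iii) and (iv) holds exactly when $\sigma_i(G)=\sigma_i(G_*)$ for all $i$. ∎

## 4. Conclusions.

The characterization of all ULDA solutions by Chu, Goh, and Hung follows from the single identity (4). Their three parameters each have a direct meaning: $\mathcal N_1$ chooses a subspace containing $\mathrm{range}(V_1)$, $\mathcal Z$ chooses an orthonormal basis of it, and $\mathcal N_2$ lies in the null space of the substitution $G\mapsto F^TG$. When $S_b\ne0$, the distance ratio is optimal exactly when the block $K$ in (5) is absent. The classification rule is preserved exactly when $N=0$, and the Frobenius and nuclear norms are least exactly when both conditions hold.
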